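\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gl}{\operatorname{Gl}}
\newcommand{\Sl}{\operatorname{Sl}}
\newcommand{\tm}{\times}
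\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Rigidity and Hyperbolicity of Control Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a smooth control-affine system is determined by its control flow, up to topological conjugacies that leave the input unchanged. Assume that the Lie brackets of the system span the $2$-jets of vector fields, which is an open and dense condition on compact manifolds, and let $D$ be a relatively compact control set. If the interior of $D$ contains hyperbolic periodic trajectories with different unstable dimensions, we prove that $D$ is rigid: over its interior, every conjugacy onto the lift of a control set of a system of the same dimension satisfying the Lie algebra rank condition is independent of the input and is a smooth state equivalence. Otherwise, the flow on $D$ is uniformly hyperbolic and conjugate to the shift over each member of a family of compact invariant sets of inputs with dense union. We also classify the flows on the chain control sets in flag manifolds, for accessible right-invariant systems on simple Lie groups whose semigroup and control flow have the same flag type. The hyperbolic ones form a single class, while each of the others determines the Lie algebra together with its generators.
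\end{abstract}

\section{Introduction}

A control-affine system on a manifold $M$ generates a flow on $\UC\tm M$, the control flow, which shifts the control function $u\in\UC$ and moves the state along the corresponding solution (cf.~Colonius and Kliemann \cite{CKl}). Two systems with the same inputs have the same topological dynamics if their control flows are related by a \emph{skew conjugacy}, i.e., by a homeomorphism of the form
\begin{equation*}
  (u,x)\mapsto (u,h(u,x)).
\end{equation*}
Here $h$ is only continuous and may depend on the whole past and future of $u$. This relation therefore looks much coarser than state equivalence, where $h$ is a diffeomorphism of $x$ alone, and in hyperbolic situations it is. Examples are the Grobman--Hartman theorem of Baratchart, Chyba and Pomet \cite{BCP} and the conjugacy results for hyperbolic bilinear and affine systems of Ayala, Colonius and Kliemann \cite{ACK} and Colonius and Santana \cite{CSa}. For right-invariant systems on the flag manifolds $\F_\Theta$ of a semisimple Lie group, Da Silva and Kawan \cite{DKa} proved that the chain control set $E_{\Theta,w}$ is uniformly hyperbolic iff $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$, where $\Theta(\phi)$ is the flag type of the control flow, and that the flow over $E_{\Theta,w}$ is then conjugate to the shift on $\UC$. Kawan \cite{Kaw} extended the last statement to isolated hyperbolic chain control sets of nonlinear systems, under a local controllability assumption. On such sets the flow retains no information about the system. This raises the question of what it retains on the remaining ones, where several trajectories belong to the same input.

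We show that it typically retains everything. Say that a control set $D$ has \emph{variable index} if its interior contains two hyperbolic periodic trajectories with different unstable dimensions, for instance a sink and a saddle for constant controls. Assume that $\cl D$ is compact and that the Lie brackets of the system span the $2$-jets of vector fields at each of its points. On a compact manifold this holds for an open and dense set of systems, in every dimension and for every number of inputs. Our main result, Theorem \ref{thm_rigid}, states that if $D$ has variable index, then every skew conjugacy from its lift to the lift of a control set $D'$ is given over $\inner D$ by a single $C^\infty$-diffeomorphism $\inner D\to\inner D'$ which carries the vector fields of the first system to those of the second. The second system only has to be smooth, of the same dimension, and to satisfy the Lie algebra rank condition. In dimensions $n\geq2$, the $2$-jets cannot be replaced by $1$-jets. If the index is constant, Theorem \ref{thm_hyperbolic} gives the opposite behavior. There is an arbitrarily short piece of control such that, over the inputs in which this piece recurs with gaps below any given bound, the flow on $D$ is uniformly hyperbolic and conjugate to the shift. Under an inner pair condition for the linearized system on a compact manifold, the two regimes are separated by a single threshold for the size of the control range, below which the whole chain control set is uniformly hyperbolic (Corollary \ref{cor_threshold}).

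Systems on flag manifolds are far from generic, but the same mechanism classifies them. Consider right-invariant systems on non-compact simple Lie groups which satisfy the rank condition and whose semigroup has flag type $\Theta(\phi)$. By Ayala, Da Silva and San Martin \cite{ASM}, the latter means that all chain control sets on all flag manifolds are closures of control sets. Theorem \ref{thm_flags} states that a complete invariant of the flow over a non-hyperbolic $E_{\Theta,w}$ consists of the Lie algebra with its generators and of the set of simple roots $\Theta(\phi)\cap w\langle\Theta\rangle$, for a suitable representative $w$. So in this class the criterion of \cite{DKa} separates the chain control sets whose flow forgets the system from those whose flow determines it.

The proofs rest on a use of the invariance of domain (Proposition \ref{prop_key}). If two conjugate systems are driven by the same input, then their periodic trajectories branch at the same inputs, and this is incompatible with steering the two systems independently. Hence their product violates the rank condition, and a Lie-algebraic argument produces the diffeomorphism. Several auxiliary ideas are borrowed. Controls that are regular at all points at once go back to Sontag \cite{Son} and Coron \cite{Cor}, the interpolation of indices along products of matrices is familiar from Abdenur et al.~\cite{ABC}, and the recovery of points from subalgebras of vector fields from Shanks and Pursell \cite{SPu} and Sussmann \cite{Sus}. The continuation argument in Section \ref{sec_constant} is modeled on \cite{Kaw}. Automatic regularity of a different kind was obtained by Baratchart and Pomet \cite{BPo}, for conjugacies to controllable linear systems which act pointwise on states and control values.

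The material is arranged as follows. Section \ref{sec_systems} contains the definitions and the facts on rank conditions and piecewise constant controls that we need. In Section \ref{sec_branching} we study the branching of periodic trajectories, and in Section \ref{sec_rigid} we deduce the rigidity theorem. Section \ref{sec_constant} treats control sets of constant index, and Section \ref{sec_flags} the systems on flag manifolds.

Concerning notation, manifolds and vector fields are of class $C^\infty$, $\rme^{tF}$ is the flow of a vector field $F$, and $\rmd g$ is the derivative of a map $g$. Interior and closure are written $\inner$ and $\cl$. Manifolds carry an auxiliary Riemannian metric. Objects belonging to a second system are marked with a prime.

\section{Control Systems and Their Flows}\label{sec_systems}

\subsection{Control Sets and Skew Conjugacies}

Fix $m\geq1$ and a compact convex set $U\subset\R^m$ with $0\in\inner U$. Let $\UC$ be the compact metrizable space of measurable functions $u:\R\to U$ with the weak$^*$-topology. A \emph{system} on a manifold $M$ of dimension $n\geq1$ is a tuple $f=(f_0,\ldots,f_m)$ of vector fields, standing for
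\begin{equation*}
  \dot x(t)=F_{u(t)}(x(t)),\qquad F_v:=f_0+\sum_{i=1}^m v_if_i .
\end{equation*}
We assume that the solutions $\varphi_{t,u}(x)$ exist for all $t\in\R$. The control flow is $\phi_t(u,x)=(\theta_tu,\varphi_{t,u}(x))$, where $\theta_tu=u(\cdot+t)$. We write $\OC^+(x)$ for the set of points reachable from $x$, and $\RC=\{(x,y):y\in\OC^+(x)\}$. The \emph{product} of two systems is the system on $M\tm M'$ in which both receive the same input.

A \emph{control set} is a maximal set $D$ with nonempty interior such that $D\subset\cl\OC^+(x)$ for all $x\in D$. If the Lie algebra rank condition holds on $\cl D$, we have the following facts \cite[Sec.~3.2]{CKl}, which we use without further comment. The interior of $D$ is dense in $D$. Each of its points can be steered to any other, in a time that is bounded on compact subsets of $\inner D$. A piece of trajectory whose two ends lie in $\inner D$ is contained in $\inner D$. The \emph{lift} of $D$ is the invariant set
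\begin{equation*}
  \DC:=\cl\DC_0,\qquad \DC_0:=\{(u,x):\varphi_{t,u}(x)\in\inner D\mbox{ for all }t\in\R\}.
\end{equation*}
If $\cl D$ is compact, then $\DC$ is compact and is the $\omega$-limit set of one of its points \cite[Ch.~4]{CKl}. For chain control sets we also refer to \cite{CKl}. If $M$ is compact, their lifts are the chain recurrent components of $\phi$.

A compact invariant set $\Lambda\subset\UC\tm M$ is \emph{uniformly hyperbolic} if the spaces $T_xM$, $(u,x)\in\Lambda$, have a continuous invariant splitting into a part that is uniformly exponentially contracted and a part that is uniformly exponentially expanded by $\rmd\varphi_{t,u}$. A square matrix is \emph{hyperbolic} if it has no eigenvalue of modulus one, and its \emph{index} is then the number of eigenvalues of larger modulus, with multiplicities. If $\phi_T(u,x)=(u,x)$ with $T>0$, we apply these terms to the periodic trajectory by applying them to $(\rmd\varphi_{T,u})_x$.

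\begin{definition}
A control set has \emph{variable index} if its interior contains two hyperbolic periodic trajectories of different indices, and \emph{constant index} otherwise.
\end{definition}

\begin{definition}
Let $\Lambda\subset\UC\tm M$ be compact and invariant. A \emph{skew embedding} of $\Lambda$ into a system $f'$ on $M'$ is a continuous map $h:\Lambda\to M'$ such that $H(u,x):=(u,h(u,x))$ is injective and $H\circ\phi_t=\phi'_t\circ H$ for all $t$. We then call $H$ a \emph{skew conjugacy} from $\Lambda$ to $H(\Lambda)$.
\end{definition}

\subsection{Rank Conditions}

Let $\fL$ be the free real Lie algebra with generators $e_0,\ldots,e_m$. For $a\in\fL$ let $a_f$ be the vector field obtained by substituting $f_i$ for $e_i$. The \emph{isotropy algebra} at $x$ is $\fL_x:=\{a:a_f(x)=0\}$. We say that $f$ satisfies $(J_r)$ at $x$ if every $r$-jet of a vector field at $x$ is the jet of some $a_f$. Thus $(J_0)$ is the Lie algebra rank condition. Condition $(J_1)$ is the rank condition for the system induced on the frame bundle, and it implies the rank condition for the system induced on $TM\setminus0$.

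\begin{lemma}\label{lem_jets}
If $(J_2)$ holds at $x$, then so does $(J_n)$, where $n=\dim M$.
\end{lemma}

\begin{proof}
We may assume $n\geq2$. Take coordinates $y$ centered at $x$. Let $V_d$ be the space of degree $d$ Taylor terms of those fields $a_f$ whose terms of lower degree vanish. Then $[V_2,V_d]\subset V_{d+1}$, and $V_d$ contains all homogeneous fields of degree $d$ if $d\leq2$. Assume this for some $d\geq2$, and consider a monomial field $y^b\partial_j$ with $|b|=d+1$. Write $1_i$ for the $i$-th unit multi-index. The identity
\begin{equation*}
  [y_i^2\partial_i,y^{b-1_i}\partial_j]=(b_i-1-2\delta_{ij})\,y^b\partial_j\qquad(b_i\geq1)
\end{equation*}
shows that $y^b\partial_j\in V_{d+1}$ if $b_j\notin\{0,3\}$, or if $b_i\geq2$ for some $i\neq j$. If $b_j=0$, choose $k,i$ with $b_k\geq1$ and $(b-1_k)_i\geq1$, and use $[y_iy_k\partial_i,y^{b-1_k}\partial_j]=(b-1_k)_i\,y^b\partial_j$. If $b_j=3$, choose $i\neq j$ and use
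\begin{equation*}
  [y_j^2\partial_i,y^{b+1_i-2\cdot1_j}\partial_j]=(b_i+1)\,y^b\partial_j-2y^{b+1_i-1_j}\partial_i,
\end{equation*}
where the last monomial is covered by the first case. By induction all $V_d$ are full.
\end{proof}

The next statement is a variant of Lobry's genericity theorem \cite{Lob}.

\begin{proposition}\label{prop_generic}
If $M$ is compact, the systems satisfying $(J_2)$ at every point form an open and dense set in the $C^\infty$-topology.
\end{proposition}

\begin{proof}
Openness holds because finitely many brackets suffice. Let $d$ be the dimension of the space of $2$-jets at a point and $q=d+n$. In the bundle of $3q$-jets of pairs $(f_0,f_1)$, let $B$ be the set on which neither the $2$-jets of $\ad_{f_0}^{3j}f_1$, $0\leq j<q$, nor those of $\ad_{f_1}^{3j}f_0$, $0\leq j<q$, span. Its fibers are algebraic sets, invariant under changes of coordinates. The part where $f_0(x)=f_1(x)=0$ has codimension $2n$. Fix a jet with $f_0(x)\neq0$ and choose coordinates with $f_0=\partial_1$. The $2$-jets of the fields $\partial_1^{3j}f_1$ consist of pairwise disjoint sets of Taylor coefficients of $f_1$, so they fail to span in codimension $q-d+1=n+1$. The case $f_1(x)\neq0$ is symmetric. Hence $B$ has codimension greater than $n$, and by Thom's transversality theorem a dense set of pairs avoids it.
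\end{proof}

\subsection{Regular Words}

A \emph{word} is a sequence $\gamma=((v_1,t_1),\ldots,(v_N,t_N))$ with $v_j\in U$ and $t_j>0$. It stands for the piecewise constant control of duration $|\gamma|=\sum t_j$ which takes the value $v_j$ for the time $t_j$. We write $u_\gamma\in\UC$ for its periodic extension, and
\begin{equation*}
  \varphi_\gamma:=\rme^{t_NF_{v_N}}\circ\cdots\circ\rme^{t_1F_{v_1}}.
\end{equation*}
The word $\gamma\gamma'$ is $\gamma$ followed by $\gamma'$. Replacing $t=(t_1,\ldots,t_N)$ by $s\in(0,\infty)^N$ gives a word $\gamma(s)$, and $u_{\gamma(s)}$ is continuous in $s$. We put $\ep\gamma:=\gamma(\ep t)$.

We call $\gamma$ \emph{regular at $x$} if $s\mapsto\varphi_{\gamma(s)}(x)$ is a submersion at $t$. Then the words $\gamma(s)$ steer every point near $x$ to every point near $\varphi_\gamma(x)$. A word is regular as soon as one of its subwords is regular at the point where it is applied. We call $\gamma$ \emph{$1$-regular at $x$} if it is regular for the system on the frame bundle, i.e., if $s\mapsto(\varphi_{\gamma(s)}(x),(\rmd\varphi_{\gamma(s)})_x)$ is a submersion at $t$.

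\begin{lemma}\label{lem_universal}
Let $(J_0)$ hold on a compact set $C$. Then there is a word $\zeta$ such that, for all small $\ep>0$, the word $\ep\zeta$ is regular at every point of $C$.
\end{lemma}

\begin{proof}
Choose $r$ such that the brackets of length at most $r$ span on $C$. A word $\gamma$ is regular at $x$ iff the pullbacks
\begin{equation*}
  Y_j:=(\rme^{t_1F_{v_1}})^*\cdots(\rme^{t_{j-1}F_{v_{j-1}}})^*F_{v_j},\qquad 1\leq j\leq N,
\end{equation*}
span $T_xM$. Let $\fL^{(r)}$ be the quotient of $\fL$ by the terms of degree greater than $r$, and put $e_v=e_0+\sum v_ie_i$. By Krener's theorem \cite{Kre}, applied to the left-invariant fields $e_v$ on the nilpotent group of $\fL^{(r)}$, there is a word $\zeta$ for which the elements
\begin{equation*}
  y_j:=\rme^{t_1\ad e_{v_1}}\cdots\rme^{t_{j-1}\ad e_{v_{j-1}}}e_{v_j}
\end{equation*}
span $\fL^{(r)}$. Let $y_j^{\ell}$ be the part of degree $\ell$ of $y_j$, and let $Y_j^\ep$ be the pullbacks belonging to $\ep\zeta$. By Taylor's formula,
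\begin{equation*}
  \ep Y_j^\ep=\sum_{\ell=1}^r\ep^\ell(y_j^\ell)_f+O(\ep^{r+1})\qquad\mbox{uniformly on }C.
\end{equation*}
If $a=\sum c_jy_j$ is homogeneous of degree $\ell\leq r$, then $\ep^{1-\ell}\sum c_jY_j^\ep=a_f+O(\ep)$. Letting $a$ run through a homogeneous basis of $\fL^{(r)}$ proves the claim.
\end{proof}

\begin{lemma}\label{lem_reach}
If $y\in\inner\OC^+(x)$ and $(J_0)$ holds at $y$, then $(x,y)\in\inner\RC$, and some word steers $x$ to $y$.
\end{lemma}

\begin{proof}
Take a short word $\zeta$ which is regular on a compact neighborhood of $y$ in $\OC^+(x)$, so short that $z=\varphi_\zeta^{-1}(y)$ lies in this neighborhood. All points near $z$ are steered by words to all points near $y$. Moreover, $z=\varphi_{T,u}(x)$ for some $T$ and $u$, and $u$ can be approximated by words. Both claims follow.
\end{proof}

In particular, any two points in the interior of a control set are joined by a word.

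\section{Branching of Periodic Trajectories}\label{sec_branching}

In this section, $D$ is a control set with compact closure on which $(J_0)$ holds. A \emph{loop} is a pair $(\gamma,x)$ with $x\in\inner D$ and $\varphi_\gamma(x)=x$. Then $(u_\gamma,x)\in\DC_0$. We call $(\rmd\varphi_\gamma)_x$ the derivative of the loop.

\subsection{Branch Loops}

\begin{definition}
Let $(\gamma,x)$ be a loop with times $t\in\R^N$, and put
\begin{equation*}
  P:=\{(s,y):\varphi_{\gamma(s)}(y)=y\}.
\end{equation*}
We call $(\gamma,x)$ a \emph{branch loop} if the projection $P\to\R^N$ is not injective on any neighborhood of $(t,x)$.
\end{definition}

\begin{proposition}\label{prop_key}
Let $h$ be a skew embedding of $\DC$ into an arbitrary system $f'$, and let $(\gamma,x)$ be a branch loop. Then $\gamma$ is not regular for the product system at the point $(x,h(u_\gamma,x))$.
\end{proposition}

\begin{proof}
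Assume that it is, and put $x'=h(u_\gamma,x)$ and
\begin{equation*}
  Q:=\{(s,y,y'):\varphi_{\gamma(s)}(y)=y,\ \varphi'_{\gamma(s)}(y')=y'\}.
\end{equation*}
By regularity, $P$ is a manifold of dimension $N$ near $(t,x)$, and $Q$ is a manifold of the same dimension near $(t,x,x')$. Since $h$ maps periodic trajectories to periodic trajectories,
\begin{equation*}
  \sigma(s,y):=(s,y,h(u_{\gamma(s)},y))
\end{equation*}
maps a neighborhood of $(t,x)$ in $P$ into $Q$. It is continuous and injective. By the invariance of domain, its image is a neighborhood of $(t,x,x')$ in $Q$.

Now let $(s,y_1),(s,y_2)\in P$ be close to $(t,x)$. The point $(s,y_1,h(u_{\gamma(s)},y_2))$ belongs to $Q$ and is close to $(t,x,x')$. Hence it lies in the image of $\sigma$, and so it equals $\sigma(s,y_1)$. This gives $h(u_{\gamma(s)},y_1)=h(u_{\gamma(s)},y_2)$, and therefore $y_1=y_2$. Thus $(\gamma,x)$ is not a branch loop.
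\end{proof}

\subsection{Control Sets of Variable Index}

\begin{lemma}\label{lem_matrices}
The following statements hold in $\Gl(n,\R)$:
\begin{enumerate}
\item[(i)] Let $A=\diag(A_+,A_-)$ be hyperbolic of index $k$, with expanding block $A_+$. If the corresponding block $C_{++}$ of a matrix $C$ is invertible, then $A^NC$ is hyperbolic of index $k$ for large $N$.
\item[(ii)] An open subsemigroup $I$ that contains hyperbolic matrices of two different indices contains a matrix with eigenvalue $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Uniformly for $|z|\leq1$ we have
\begin{equation*}
  \frac{\det(z-A^NC)}{\det A_+^N}=\det\begin{pmatrix}zA_+^{-N}-C_{++}&-C_{+-}\\-A_-^NC_{-+}&z-A_-^NC_{--}\end{pmatrix}\rightarrow\det(-C_{++})\,z^{n-k},
\end{equation*}
and Rouch\'e's theorem applies.

(ii) Let $A,B\in I$ have indices $k<l$. We perturb them to diagonalizable matrices whose eigenvalues have arguments in $\pi\mathbb{Q}$, pass to powers, and perturb again. In a suitable basis we then have
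\begin{equation*}
  A=\diag(a_1,\ldots,a_n),\qquad B=Z\diag(b_1,\ldots,b_n)Z^{-1},
\end{equation*}
with $a_1>\cdots>a_n>0$, $b_1>\cdots>b_n>0$ and $a_l<1<b_l$. We may also assume that the leading principal minors of $Z$ and $Z^{-1}$ are nonzero. Let $c_j$ be the product of these two minors of order $j$, let $c_0=1$, and put $\mu_i=a_i^pb_i^q$. As $p,q\to\infty$,
\begin{equation*}
  \tr\,{\textstyle\bigwedge^j}(A^pB^q)=(c_j+o(1))\,\mu_1\cdots\mu_j,
\end{equation*}
uniformly for $a_l$ in a small interval. Let $p,q\to\infty$ in such a way that $\log\mu_l$ stays bounded. Changing $a_l$ by $O(1/p)$, which keeps $A$ in $I$, we can give $\mu_l$ any value $\mu$ in a prescribed compact interval of $(0,\infty)$. Then $\mu_i\to\infty$ for $i<l$ and $\mu_i\to0$ for $i>l$, so that
\begin{equation*}
  \frac{\det(z-A^pB^q)}{\mu_1\cdots\mu_{l-1}}\rightarrow(-1)^{l-1}z^{n-l}(c_{l-1}z-c_l\mu).
\end{equation*}
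Let $z=\pm1$ be the sign of $c_l/c_{l-1}$. The limit changes sign at $\mu=|c_{l-1}/c_l|$. By the intermediate value theorem, some $A^pB^q\in I$ has the eigenvalue $z$, and its square has the eigenvalue $1$.
\end{proof}

\begin{proposition}\label{prop_branch}
Assume that $D$ has variable index and that $(J_1)$ holds on $\cl D$. If $\alpha$ is a word with $x,\varphi_\alpha(x)\in\inner D$, then there is a branch loop $(\alpha\beta,x)$ whose derivative has the eigenvalue $1$.
\end{proposition}

\begin{proof}
Let $I\subset\Gl(T_xM)$ be the set of derivatives of all loops $(\alpha\beta,x)$ such that $\beta$ is $1$-regular at $\varphi_\alpha(x)$. Such loops exist by Lemmas \ref{lem_universal} and \ref{lem_reach}, and $I$ is open by $1$-regularity. Following such a loop by any loop at $x$ gives another one. In particular, $I$ is a semigroup.

Consider a hyperbolic periodic trajectory of index $k$ in $\inner D$. It persists if its control is approximated by a word, so there is a loop at some point $y$ whose derivative $A$ is hyperbolic of index $k$. Let $B_1$ and $B_2$ be the derivatives of words leading from $x$ to $y$ and back. For $C\in I$, the matrix $B_2A^NB_1C$ lies in $I$ and is conjugate to $A^N(B_1CB_2)$. Since $I$ is open, we can choose $C$ so that Lemma \ref{lem_matrices}(i) applies. Thus $I$ contains hyperbolic elements of two different indices, and by Lemma \ref{lem_matrices}(ii) it contains an element with eigenvalue $1$. Let $(\gamma,x)$, $\gamma=\alpha\beta$, be a corresponding loop, with times $t$.

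Near $(t,x)$ the set $P$ is an $N$-manifold. In a chart, the Jacobian of the projection $P\to\R^N$ at $(s,y)$ has, up to a constant sign, the sign of $\det(1-(\rmd\varphi_{\gamma(s)})_y)$. The determinant takes both signs near a singular matrix. Hence, by $1$-regularity, the Jacobian takes both signs at points $(s,x)\in P$ arbitrarily close to $(t,x)$. An injective continuous map from a connected open subset of $\R^N$ to $\R^N$ has constant local degree. So $(\gamma,x)$ is a branch loop.
\end{proof}

\begin{corollary}\label{cor_dependent}
Under the assumptions of Proposition \ref{prop_branch}, let $h$ be a skew embedding of $\DC$ into an arbitrary system. Then the product system violates $(J_0)$ at $(x,h(u,x))$ for every $(u,x)\in\DC$.
\end{corollary}

\begin{proof}
Otherwise there is a compact set $C\subset M\tm M'$ on which the product satisfies $(J_0)$ and for which the open subset
\begin{equation*}
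  W:=\{(u,x)\in\DC:(x,h(u,x))\in\inner C\}
\end{equation*}
of $\DC$ is nonempty. Choose $(u,x)\in W\cap\DC_0$. There are $T,\delta>0$ such that $W$ contains every $(\hat u,x)\in\DC$ with $\|\hat u-u\|_{L^1[-T,T]}<\delta$.

Let $\zeta$ be the word that Lemma \ref{lem_universal} provides for the product system and $C$. Approximate $u$ in $L^1[-T,T]$ to within $\delta$ by a word $\alpha$ in which a subword $\ep\zeta$ starts at time $0$. If $\ep$ is small and the approximation is good, then $\ep\zeta$ is regular on $C$, and the trajectory of $\alpha$ that passes through $x$ at time $0$ stays in $\inner D$. Let $y$ be its initial point, and complete $\alpha$ to a branch loop $(\gamma,y)$ by Proposition \ref{prop_branch}. For $\hat u=\theta_Tu_\gamma$ we have $(\hat u,x)\in W$. Hence the product trajectory starting at $(y,h(u_\gamma,y))$ is in $C$ when $\ep\zeta$ begins. So $\gamma$ is regular at this starting point, contrary to Proposition \ref{prop_key}.
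\end{proof}

\section{Rigid Control Sets}\label{sec_rigid}

We first describe the points at which a product system can violate the rank condition.

\begin{lemma}\label{lem_graph}
Let $f'$ satisfy $(J_0)$ on a manifold $M'$ of dimension $n'\leq n$. Let $\Gamma$ be the set of all $(x,x')$ such that $f$ satisfies $(J_2)$ at $x$ and the product violates $(J_0)$ at $(x,x')$. If $\Gamma\neq\emptyset$, then $n'=n$, and each point of $\Gamma$ has a neighborhood in which $\Gamma$ is contained in the graph of a diffeomorphism between open subsets of $M$ and $M'$.
\end{lemma}

\begin{proof}
Let $(x,x')\in\Gamma$. The subalgebra $\fK:=\fL'_{x'}$ has codimension $n'$ in $\fL$. Since $f'$ satisfies $(J_0)$ and the product does not, we have $\{a_f(x):a\in\fK\}\neq T_xM$. We claim that $\fK\subset\fL_x$.

Suppose that $a\in\fK$ and $a_f(x)\neq0$. Choose coordinates $y$ centered at $x$ with $a_f=\partial_1$, and let $\xi\in\R^n$. By Lemma \ref{lem_jets} there are $b_0,\ldots,b_{n'}\in\fL$ such that $(b_j)_f$ has the same $n$-jet as $y_1^j\xi$. Some nontrivial combination $b=\sum c_jb_j$ lies in $\fK$. Then $\ad_a^jb\in\fK$ and $(\ad_a^jb)_f(x)=j!\,c_j\xi$. Taking $j$ with $c_j\neq0$, we find that every $\xi$ is a value of $\fK$ at $x$, a contradiction. As $\fL_x$ has codimension $n\geq n'$, the claim gives
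\begin{equation}\label{eq_isotropy}
  n'=n\qquad\mbox{and}\qquad\fL_x=\fL'_{x'}\quad\mbox{for all }(x,x')\in\Gamma .
\end{equation}

Now fix $(x,x')\in\Gamma$. Choose $a_1,\ldots,a_n\in\fL$ whose classes form a basis of $\fL/\fL_x$, and $b\in\fL_x$ such that the linear part of $b_f$ at $x$ is the identity. The latter means that $[a_i,b]-a_i\in\fL_x$ for all $i$. Near $x$ and $x'$, respectively, write
\begin{equation*}
  b_f=\sum_j\chi_j\,(a_j)_f,\qquad b_{f'}=\sum_j\chi'_j\,(a_j)_{f'}
\end{equation*}
with smooth functions $\chi_j,\chi_j'$. These vanish at $x$ and $x'$. Evaluating $[a_i,b]-a_i$ at $x$ and at $x'$ shows that the derivative of $\chi_j$ along $(a_i)_f(x)$ and that of $\chi'_j$ along $(a_i)_{f'}(x')$ both equal $\delta_{ij}$. So $\chi$ and $\chi'$ are local charts. If $(y,y')\in\Gamma$ is close to $(x,x')$, then $b-\sum\chi_j(y)a_j\in\fL_y=\fL'_{y'}$ by \eqref{eq_isotropy}. Hence $\chi'(y')=\chi(y)$, and $(y,y')$ lies on the graph of $(\chi')^{-1}\circ\chi$.
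\end{proof}

We are ready for our main theorem.

\begin{theorem}\label{thm_rigid}
Let $D$ be a control set of variable index with compact closure, and assume that $f$ satisfies $(J_2)$ on $\cl D$. Let $f'$ be a system satisfying the Lie algebra rank condition on a manifold $M'$ with $\dim M'\leq\dim M$, and let $h$ be a skew embedding of $\DC$ into $f'$. Then $\dim M'=\dim M$, and there is a local $C^\infty$-diffeomorphism $\kappa:\inner D\to M'$ such that
\begin{equation*}
  \rmd\kappa\circ f_i=f'_i\circ\kappa\qquad(0\leq i\leq m)
\end{equation*}
and $h(u,x)=\kappa(x)$ for all $(u,x)\in\DC$ with $x\in\inner D$. If $H(\DC)$ is the lift of a control set $D'$, then $\kappa$ is a diffeomorphism from $\inner D$ onto $\inner D'$.
\end{theorem}

\begin{proof}
The proof has four steps.

\emph{Step 1.} By Corollary \ref{cor_dependent}, the compact set
\begin{equation*}
  R:=\{(x,h(u,x)):(u,x)\in\DC\}
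\end{equation*}
is contained in the set $\Gamma$ of Lemma \ref{lem_graph}. Hence the dimensions agree, and $R$ is locally contained in graphs of diffeomorphisms. By compactness there is $\delta>0$ such that $(x,x_1'),(x,x_2')\in R$ and $d(x_1',x_2')<\delta$ imply $x_1'=x_2'$.

\emph{Step 2.} We show that $h$ does not depend on $u$ on $\DC_0$. Let $(u_1,x),(u_2,x)\in\DC_0$, and assume first that $u_1=u_2$ on $[0,\infty)$. Both controls produce the same states $x(t)$ for $t\geq0$, and the distance between $\theta_tu_1$ and $\theta_tu_2$ tends to $0$ as $t\to\infty$. Since $h$ is uniformly continuous, the points
\begin{equation*}
  h(\theta_tu_j,x(t))=\varphi'_{t,u_1}(h(u_j,x)),\qquad j=1,2,
\end{equation*}
have distance less than $\delta$ for large $t$. By Step 1 they coincide, so $h(u_1,x)=h(u_2,x)$. The same argument in backward time applies if $u_1=u_2$ on $(-\infty,0]$. In general, let $u$ have the past of $u_1$ and the future of $u_2$. Then $(u,x)\in\DC_0$ and $h(u_1,x)=h(u,x)=h(u_2,x)$. Every $x\in\inner D$ lies on a loop, so we obtain a map $\kappa:\inner D\to M'$ with $h(u,x)=\kappa(x)$ on $\DC_0$.

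\emph{Step 3.} Given $x\in\inner D$, choose a regular loop $(\gamma,x)$. By the implicit function theorem there are times $s(y)$, continuous in $y$ near $x$, with $\varphi_{\gamma(s(y))}(y)=y$. Thus $\kappa(y)=h(u_{\gamma(s(y))},y)$ is continuous. Its graph lies in $R$, so $\kappa$ is a local diffeomorphism by Step 1. Since $\DC_0$ is dense in $\DC$, we get $h(u,x)=\kappa(x)$ whenever $(u,x)\in\DC$ and $x\in\inner D$. For $v\in U$ and small $t>0$, the word $(v,t)$ is the beginning of a loop at $x$. Hence $\kappa(\rme^{tF_v}x)=\rme^{tF'_v}\kappa(x)$, and differentiation gives $\rmd\kappa\circ F_v=F'_v\circ\kappa$. As $U$ has interior points, the identities for the $f_i$ follow.

\emph{Step 4.} Assume that $H(\DC)=\DC'$. The open set $\kappa(\inner D)\subset\cl D'$ meets $\inner D'$, and any two of its points are joined by a trajectory. Therefore $\kappa(\inner D)\subset\inner D'$. Besides the rank condition, Steps 2 and 3 use only that $R$ is compact and locally contained in graphs of diffeomorphisms. So they apply to $H^{-1}$ as well and yield a map $\kappa':\inner D'\to\inner D$. The maps $\kappa$ and $\kappa'$ are mutually inverse because $H$ and $H^{-1}$ are.
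\end{proof}

\begin{corollary}
Let $M$ and $M'$ be compact, let $f$ satisfy $(J_2)$ on $M$, and let $f'$ satisfy $(J_0)$ on $M'$. Let $H:\UC\tm M\to\UC\tm M'$ be a surjective skew conjugacy. Then $H$ maps the lift of every control set $D$ of variable index onto the lift of a control set $D'$, and over $\inner D$ it is given there by a smooth state equivalence $\inner D\to\inner D'$.
\end{corollary}

\begin{proof}
The manifolds are homeomorphic, so Theorem \ref{thm_rigid} applies. The set $\kappa(\inner D)$ is open, and any two of its points are joined by a trajectory. Hence it lies in a control set $D'$, and $H(\DC)\subset\DC'$. Choose $z$ such that $H(z)$ has the $\omega$-limit set $\DC'$. Then $\omega(z)=H^{-1}(\DC')\supset\DC$. So the trajectory of $z$ visits $\inner D$ at arbitrarily large times, and it therefore remains in $\inner D$ from some time on. Replacing its earlier part by a past in $\inner D$ shows that $\omega(z)\subset\DC$. Thus $H(\DC)=\DC'$.
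\end{proof}

\begin{remark}
Some assumption on $D$ is needed. Any two lifts that are graphs over $\UC$, such as those of the hyperbolic chain control sets in \cite{DKa,Kaw}, are skew conjugate, whatever the vector fields and the dimensions are. The necessity of second-order jets is discussed in Remark \ref{rem_sharp}.
\end{remark}

\section{Control Sets of Constant Index}\label{sec_constant}

We now turn to the control sets not covered by Theorem \ref{thm_rigid}. The derivatives $\rmd\varphi_{t,u}$ are the solution maps of a system on $TM\setminus0$, and for nonzero tangent vectors the symbols $\OC^+$ and $\RC$ refer to this system. Following the inner pair conditions of \cite{CKl}, we call $\Lambda\subset\UC\tm M$ \emph{inner} if for all $(u,x)\in\Lambda$ and $0\neq\xi\in T_xM$ there is $T>0$ with $\rmd\varphi_{T,u}\xi\in\inner\OC^+(\xi)$.

\begin{proposition}\label{prop_inner}
Let $D$ be a control set of constant index, with $(J_1)$ on $\cl D$. Let $\Lambda\subset\UC\tm\inner D$ be a compact invariant inner set on which $\phi$ is chain transitive. Then $\Lambda$ is uniformly hyperbolic.
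\end{proposition}

\begin{proof}
By Lemma \ref{lem_reach}, for each $(u,x)\in\Lambda$ and each unit vector $\xi\in T_xM$ there is $T$ with $(\xi,\rmd\varphi_{T,u}\xi)\in\inner\RC$. This condition is open in $(u,\xi)$ and remains true for larger $T$. By compactness, one $T$ serves for all $(u,\xi)$. Then the pairs $(\xi,\rmd\varphi_{t,u}\xi)$ with $t\in[T,2T]$ form a compact subset of $\inner\RC$.

Suppose that $\Lambda$ is not uniformly hyperbolic. For a linear flow over a chain transitive compact base, this implies that $0$ lies in the Morse spectrum, and this spectrum can be computed from periodic chains \cite[Ch.~5]{CKl}. Explicitly, for every $\ep>0$ there are points $(u_j,x_j)\in\Lambda$, unit vectors $\xi_j\in T_{x_j}M$ and times $t_j\geq T$, $j\in\Z/p\Z$, such that the line through $\rmd\varphi_{t_j,u_j}\xi_j$ is $\ep$-close to the line through $\xi_{j+1}$, and such that
\begin{equation*}
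  \lambda:=\frac{\sum_j\log|\rmd\varphi_{t_j,u_j}\xi_j|}{\sum_jt_j}
\end{equation*}
satisfies $|\lambda|<\ep$. By subdividing we can achieve $t_j\leq2T$. Put
\begin{equation*}
  c_j:=\pm\rme^{-\lambda t_j}|\rmd\varphi_{t_j,u_j}\xi_j|.
\end{equation*}
For small $\ep$ and suitable signs, $(\xi_j,c_j\xi_{j+1})\in\inner\RC$ for all $j$, and $\prod c_j=\pm1$. The relation $\inner\RC$ is transitive and invariant under multiplication of both vectors by the same nonzero scalar. Going twice around the chain, we obtain $(\xi_0,\xi_0)\in\inner\RC$.

Let $\alpha$ be a word that is $1$-regular at $x_0$ and so short that $(\rmd\varphi_\alpha\xi_0,\xi_0)\in\inner\RC$. By Lemma \ref{lem_reach}, some word $\beta$ steers $\rmd\varphi_\alpha\xi_0$ to $\xi_0$. Then $(\alpha\beta,x_0)$ is a $1$-regular loop whose derivative $A$ has the eigenvalue $1$. For small $\delta>0$, the matrices $(1\pm\delta)A$ are also derivatives of loops. They are hyperbolic of different indices, a contradiction.
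\end{proof}

For a word $\zeta$ and $L>0$, let $\UC_{\zeta,L}$ be the set of all $u\in\UC$ such that every closed interval of length $L$ contains a time at which a copy of $\zeta$ starts in $u$. This set is compact and shift-invariant, and $\bigcup_L\UC_{\zeta,L}$ is dense in $\UC$. Put
\begin{equation*}
  \Lambda_L:=\{(u,x):u\in\UC_{\zeta,L},\ \varphi_{t,u}(x)\in\cl D\mbox{ for all }t\in\R\}.
\end{equation*}

\begin{theorem}\label{thm_hyperbolic}
Let $D$ be a control set of constant index with compact closure, and let $(J_1)$ hold on $\cl D$. Then there are arbitrarily short words $\zeta$ such that, for every $L$, the set $\Lambda_L$ is uniformly hyperbolic and the projection $\Lambda_L\to\UC_{\zeta,L}$ is a topological conjugacy onto the shift.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_universal} and scaling, there are arbitrarily short words $\zeta$ that are regular for the system on $TM\setminus0$ at all vectors over $\cl D$. We take one so short that $g:=\varphi_\zeta$ maps some point of $\inner D$ into $\inner D$.

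\emph{Step 1.} The set $\Lambda_L$ is compact and invariant, and it is inner by the choice of $\zeta$. Let $(u,x)\in\Lambda_L$. The end point of a copy of $\zeta$ before time $0$ can be reached from all points near its initial point, hence from $\inner D$. Likewise, from the initial point of a copy after time $0$ one can reach $\inner D$. So $x\in\inner D$. Thus $\Lambda_L$ projects to a compact subset of $\inner D$.

\emph{Step 2.} Let $\tau$ bound the time needed to join two points of this compact set, and put $L'=2L+|\zeta|+\tau$. Arbitrarily long pieces of two trajectories in $\Lambda_L$ can be joined to one periodic trajectory in $\Lambda_{L'}$. Hence $\Lambda_L$ lies in a single chain recurrent component of $\phi|_{\Lambda_{L'}}$. Proposition \ref{prop_inner} applies to this component, so $\Lambda_L$ is uniformly hyperbolic.

\emph{Step 3.} Let $\beta=(\beta_j)_{j\in\Z}$ be a sequence of measurable pieces of control, possibly empty, of bounded duration. Up to a shift, every $u\in\UC_{\zeta,L}$ has the form $\cdots\zeta\beta_0\zeta\beta_1\cdots$. Its trajectories in $\cl D$ correspond to the elements of
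\begin{equation*}
  \Omega(\beta):=\{(x_j)_{j\in\Z}:x_j\in\inner D,\ x_{j+1}=\varphi_{\beta_j}(g(x_j))\}.
\end{equation*}
For $s\in[0,1]$ let $\beta^s_j$ be the initial fraction $s$ of $\beta_j$. The maps $\varphi_{\beta_j^s}\circ g$ depend continuously on $s$ in the $C^1$-topology on compact sets, uniformly in $j$. All sequences in the sets $\Omega(\beta^s)$ come from one set $\Lambda_{L''}$, so they are uniformly hyperbolic and stay in a compact subset of $\inner D$. The shadowing lemma, i.e., the implicit function theorem in the space of bounded sequences (cf.~\cite{MZh}), gives the following for every small $\delta>0$. If $|s-s'|$ is small enough, each element of $\Omega(\beta^s)$ is uniformly $\delta$-close to exactly one element of $\Omega(\beta^{s'})$, and conversely.

Composing finitely many of these correspondences, we obtain a bijection from $\Omega(\beta)$ to the set $\Omega$ of full orbits of $g$ in $\inner D$. By uniqueness, it has two properties:
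\begin{enumerate}
\item[(a)] If $\beta_j$ does not depend on $j$, constant sequences correspond to constant sequences.
\item[(b)] If $\beta_j$ is empty for $j\neq0$, corresponding sequences are asymptotic to each other as $j\to\pm\infty$.
\end{enumerate}
For (b), note that at each stage any limits of shifts of the two sequences are $\delta$-close elements of $\Omega$, and hence equal.

\emph{Step 4.} It remains to show that $\Omega$ has exactly one element. We identify it with a compact, locally maximal hyperbolic set of $g$. There is a loop beginning with $\zeta$, so $g$ has a fixed point in $\Omega$ by (a). Applying (a) with $\beta_j$ equal to $p-1$ copies of $\zeta$, we see that $g^p$ and $g$ have the same finite number of fixed points in $\Omega$. Thus all periodic points are fixed. By the Anosov closing lemma \cite[Thm.~6.4.15]{KHa}, the chain recurrent set of $g|_\Omega$ consists of these finitely many fixed points.

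Given two fixed points $y$ and $z$, let $\beta_0$ steer $y$ to $z$, and let the other $\beta_j$ be empty. By (b), $\Omega$ contains an orbit from $y$ to $z$. Every orbit in $\Omega$ runs from a fixed point to a fixed point, so it lies on a cycle of orbits. It is therefore chain recurrent, hence constant. In particular, $y=z$. So $\Lambda_L\to\UC_{\zeta,L}$ is a continuous bijection between compact metric spaces, and it commutes with the flows.
\end{proof}

\begin{remark}
If $D$ has variable index, Proposition \ref{prop_branch} provides a non-hyperbolic loop beginning with any sufficiently short word, so the conclusion of Theorem \ref{thm_hyperbolic} fails. By Proposition \ref{prop_generic}, for an open and dense set of systems on a compact manifold, each control set thus falls under exactly one of Theorems \ref{thm_rigid} and \ref{thm_hyperbolic}. The constants in Theorem \ref{thm_hyperbolic} may depend on $L$, and we do not claim that the whole lift $\DC$ is hyperbolic.
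\end{remark}

Hyperbolicity for all inputs can be recovered by varying the control range. We mark with a superscript $\rho$ the objects belonging to the range $\rho U$, $\rho>0$. The inner pair condition below holds, for example, if $f_1,\ldots,f_m$ span the $1$-jets at every point, since the system on $TM\setminus0$ is then fully actuated.

\begin{corollary}\label{cor_threshold}
Let $M$ be compact and let $(J_2)$ hold on $M$. Assume that, whenever $\rho<\rho'$, the set $\UC^\rho\tm M$ is inner for the system with range $\rho'U$. Let $E^\rho$, $\rho\geq\rho_0$, be the chain control sets containing a given chain control set $E^{\rho_0}$. Then there is $\rho_*\in[\rho_0,\infty]$ such that:
\begin{enumerate}
\item[(i)] For $\rho_0\leq\rho<\rho_*$, the lift of $E^\rho$ is uniformly hyperbolic.
\item[(ii)] For $\rho>\rho_*$, the set $E^{\rho_0}$ lies in the interior of a control set $D^\rho$ of variable index, which is therefore rigid in the sense of Theorem \ref{thm_rigid}.
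\end{enumerate}
\end{corollary}

\begin{proof}
Let $\rho<\rho'$. Projecting the first paragraph of the proof of Proposition \ref{prop_inner} to $M$, we see that all sufficiently small jumps of chains with range $\rho U$ can be realized by trajectories with range $\rho'U$. Hence $E^\rho$ lies in the interior of a control set $D^{\rho'}$. Let $\rho_*$ be the infimum of all $\rho\geq\rho_0$ for which the lift of $E^\rho$ is not uniformly hyperbolic. If $\rho'>\rho_*$, choose such a $\rho<\rho'$. The lift of $E^\rho$ is compact, invariant, chain transitive, and inner for the range $\rho'U$. By Proposition \ref{prop_inner}, $D^{\rho'}$ cannot have constant index.
\end{proof}

\section{Right-Invariant Systems on Flag Manifolds}\label{sec_flags}

\subsection{The Two Flag Types}

Let $G$ be a connected non-compact simple Lie group with finite center, and let $X_0,\ldots,X_m$ generate its Lie algebra $\fg$. They define a right-invariant system on $G$ and induce a system $f$ on each flag manifold $\F_\Theta=G/P_\Theta$. On a flag manifold of positive dimension, the passage from $\fg$ to vector fields is an injective anti-homomorphism, so the $f_i$ generate a simple Lie algebra, isomorphic to $\fg$. For a word $\gamma$, the map $\varphi_\gamma$ is the action of a group element $\psi_\gamma$.

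We use the notation of \cite{DKa}. Thus $G=KAN^+$ is an Iwasawa decomposition, $\fa^+$ the positive chamber, $\Pi^+\supset\Sigma$ the positive and the simple roots, $\WC$ the Weyl group, and $b_\Theta$ the origin of $\F_\Theta$. We denote the centralizer of $\fa$ in $K$ by $M_0$. For $\Theta\subset\Sigma$, the roots in the span of $\Theta$ form the set $\langle\Theta\rangle$, and their reflections generate $\WC_\Theta$. For $Y\in\cl\fa^+$, we put $\Theta(Y)=\{\alpha\in\Sigma:\alpha(Y)=0\}$. The element $\rme^Y$ is the time-one map of a gradient flow on $\F_\Theta$, with an attracting component of fixed points through $b_\Theta$ whose basin is open and dense. The fixed point $wb_\Theta$ is isolated iff $\Theta(Y)\subset w\langle\Theta\rangle$.

We need the following known results.
\begin{enumerate}
\item[(F1)] (\cite{BSM,DKa}) There are a set $\Theta(\phi)\subset\Sigma$ and an invariant subbundle $Q_\phi\subset\UC\tm G$, whose structural group $Z_\phi$ is the standard Levi subgroup of $P_{\Theta(\phi)}$, such that the lifts of the chain control sets $E_{\Theta,w}\subset\F_\Theta$ are
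\begin{equation*}
  \MC_\Theta(w)=\{(u,g\cdot wb_\Theta):(u,g)\in Q_\phi\},\qquad w\in\WC .
\end{equation*}
Here $Q_\phi$ can be replaced by its compact subset $Q_\phi\cap(\UC\tm K)$. The set $\MC_\Theta(w)$ is uniformly hyperbolic iff it is a graph over $\UC$, and this holds iff $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$. The attractor of the control flow is $\MC_\Theta(1)$, and along $\MC_{\Theta(\phi)}(1)$ all tangent vectors are uniformly contracted.
\item[(F2)] (\cite{STo}, see also \cite{ASM}) The interior of the semigroup $S=\OC^+(1)\subset G$ contains an element $g\rme^Yg^{-1}$ with $Y\in\fa^+$. The control sets in $\F_\Theta$ are labeled $D_\Theta(w)$, $w\in\WC$, in such a way that $g\cdot wb_\Theta\in\inner D_\Theta(w)$ for every such element, and $D_\Theta(w)\subset E_{\Theta,w}$. There is a set $\Theta(S)\subset\Theta(\phi)$ such that $D_\emptyset(w)=D_\emptyset(1)$ iff $w\in\WC_{\Theta(S)}$.
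\end{enumerate}
Conjugating the system by an element of $G$ changes it by a state equivalence on each flag manifold. So we assume that $\rme^{Y_0}\in\inner S$ for some $Y_0\in\fa^+$. The following lemma belongs to the theory of \cite{STo}; we include a short proof.

\begin{lemma}\label{lem_split}
For every $\beta\in\Theta(S)$ there is $Y\in\cl\fa^+$ with $\Theta(Y)=\{\beta\}$ and $\rme^Y\in\inner S$.
\end{lemma}

\begin{proof}
Let $r$ be the reflection in $\beta$. By (F2), $b_\emptyset$ and $rb_\emptyset$ lie in the interior of the same control set, so some $g_1\in S$ maps the first point to the second. Thus $g_1=\bar r\rme^Z\nu$, where $\bar r\in K$ represents $r$, $Z\in\fa$ and $\nu\in N^+$. With $Y_1=Y_0+rY_0$ we have
\begin{equation*}
  \rme^{pY_0}g_1\rme^{pY_0}=\bar r\,\rme^{Z+pY_1}\nu_p,\qquad \nu_p=\rme^{-pY_0}\nu\rme^{pY_0}\rightarrow1\quad(p\to\infty).
\end{equation*}
For large integers $p$ we have $\rme^{Y_0}\nu_p^{-1}\in\inner S$, and hence $\bar r\rme^{Z+pY_1}\in\inner S$. The square of this element is $\bar r^2\rme^{Y_2}$ with $Y_2=Z+rZ+2pY_1$. We have $\beta(Y_2)=0$, and $\alpha(Y_2)>0$ for all other simple roots if $p$ is large. The factor $\bar r^2$ lies in the compact group $M_0$, which commutes with $A$. Replacing it by a nearby element of finite order and taking a power proves the claim.
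\end{proof}

\begin{proposition}\label{prop_algebra}
Assume that $\langle\Theta(S)\rangle\not\subset w\langle\Theta\rangle$. Let $h$ be a skew embedding of the lift $\DC$ of $D_\Theta(w)$ into a system $f'$ that satisfies $(J_0)$, on a manifold of any dimension. Then $f_i'\mapsto f_i$ extends to a homomorphism from the Lie algebra generated by $f'_0,\ldots,f'_m$ onto the simple Lie algebra generated by $f_0,\ldots,f_m$.
\end{proposition}

\begin{proof}
The fields $a_f$ with $a\in\fL$ and $a_{f'}=0$ form an ideal of this simple Lie algebra. We have to show that it is zero. Otherwise it is the whole algebra, and then the product system satisfies $(J_0)$ everywhere. Apply Lemma \ref{lem_universal} to the product and the compact set $\F_\Theta\tm h(\DC)$, and let $\zeta$ be the resulting word.

Choose $\beta\in\Theta(S)\setminus w\langle\Theta\rangle$ and $Y$ as in Lemma \ref{lem_split}. For small $\ep$, the element $\rme^Y\psi_{\ep\zeta}^{-1}$ lies in $\inner S$, so it is realized by a word (Lemma \ref{lem_reach}). Hence $\rme^Y=\psi_\gamma$ for a word $\gamma$ beginning with $\ep\zeta$, and $\gamma$ is regular for the product at all points of $\F_\Theta\tm h(\DC)$. On the other hand, $wb_\Theta\in\inner D_\Theta(w)$ is a non-isolated fixed point of $\rme^Y$. So $(\gamma,wb_\Theta)$ is a branch loop, contrary to Proposition \ref{prop_key}.
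\end{proof}

\subsection{Classification}

The set $\MC_\Theta(w)$ depends only on the coset $\WC_{\Theta(\phi)}w$. We choose $w$ to be the shortest element of this coset, so that $w^{-1}\Theta(\phi)\subset\Pi^+$, and we call
\begin{equation*}
  \Delta:=\Theta(\phi)\cap w\langle\Theta\rangle
\end{equation*}
the \emph{center type} of $E_{\Theta,w}$. By (F1), hyperbolicity means that $\Delta=\Theta(\phi)$.

\begin{proposition}\label{prop_reduction}
The set $\MC_\Theta(w)$ is skew conjugate to the attractor $\MC_\Delta(1)$.
\end{proposition}

\begin{proof}
By the choice of $w$, the isotropy group of $wb_\Theta$ in $Z_\phi$ contains the minimal parabolic subgroup $M_0A(N^+\cap Z_\phi)$ of $Z_\phi$. So it is a standard parabolic subgroup. Its type consists of those $\alpha\in\Theta(\phi)$ for which $\fg_{-w^{-1}\alpha}$ lies in the Lie algebra of $P_\Theta$. As $w^{-1}\alpha>0$, this set is $\Delta$. Thus $wb_\Theta$ and $b_\Delta$ have the same isotropy group in $Z_\phi$, and
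\begin{equation*}
  (u,g\cdot wb_\Theta)\mapsto(u,g\cdot b_\Delta),\qquad(u,g)\in Q_\phi,
\end{equation*}
is a well-defined bijection commuting with the flows. It is a homeomorphism, because both sides are quotients of the compact space $Q_\phi\cap(\UC\tm K)$.
\end{proof}

Consider a second system of the same kind, given by generators $X_i'$ of a simple Lie algebra $\fg'$. An isomorphism $\tau:\fg\to\fg'$ induces a bijection $\tau_*:\Sigma\to\Sigma'$ such that $\tau$ maps the parabolic subalgebras of type $\Xi$ to those of type $\tau_*\Xi$. If $\tau X_i=X_i'$ for all $i$, then $\tau$ defines a state equivalence $\F_\Xi\to\F'_{\tau_*\Xi}$ for every $\Xi\subset\Sigma$. Moreover, $\tau_*\Theta(\phi)=\Theta(\phi')$, since $\Theta(\phi)$ is the smallest $\Xi$ for which the attractor over $\F_\Xi$ is a graph.

\begin{theorem}\label{thm_flags}
Consider two right-invariant systems on connected non-compact simple Lie groups with finite center, both satisfying the Lie algebra rank condition, and assume that $\Theta(S)=\Theta(\phi)$ for the first one. Let $E_{\Theta,w}$ and $E'_{\Theta',w'}$ be chain control sets with center types $\Delta$ and $\Delta'$. Their lifts are skew conjugate iff one of the following holds:
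\begin{enumerate}
\item[(i)] Both lifts are uniformly hyperbolic.
\item[(ii)] There is an isomorphism $\tau:\fg\to\fg'$ with $\tau X_i=X_i'$ for $0\leq i\leq m$ and $\tau_*\Delta=\Delta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) both lifts are graphs over $\UC$, hence skew conjugate. In case (ii), Proposition \ref{prop_reduction} makes them skew conjugate to the attractors over $\F_\Delta$ and $\F'_{\Delta'}$, which correspond to each other under $\tau$.

Conversely, let the lifts be skew conjugate. If one is a graph, so is the other, and (i) holds. Otherwise $\langle\Theta(S)\rangle=\langle\Theta(\phi)\rangle\not\subset w\langle\Theta\rangle$, and the conjugacy restricts to a skew embedding of the lift of $D_\Theta(w)$. The homomorphism given by Proposition \ref{prop_algebra} is an isomorphism, because $\fg'$ is simple. Its inverse yields $\tau$ with $\tau X_i=X_i'$. Identifying the two systems by $\tau$ and using Proposition \ref{prop_reduction}, we are left with the following claim: for $\Delta\subset\Theta(\phi)$, the skew conjugacy class of $\MC_\Delta(1)$ determines $\Delta$.

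Let $\beta\in\Theta(\phi)=\Theta(S)$, take $Y$ from Lemma \ref{lem_split}, and write $\rme^Y=\psi_\gamma$. Choose $g$ with $(u_\gamma,g)\in Q_\phi$. The invariance of $Q_\phi$ gives $g^{-1}\rme^Yg\in Z_\phi$. This element is split. After multiplying $g$ on the right by an element of $Z_\phi$, we may therefore assume that it equals $\rme^{Y'}$, where $Y'\in\fa$ and $\alpha(Y')\geq0$ for $\alpha\in\Theta(\phi)$. The derivative of $\rme^{Y'}$ at $b_{\Theta(\phi)}$ is a contraction by (F1), so $\alpha(Y')>0$ for the other simple roots. Thus $Y'\in\cl\fa^+$, and hence $Y'=Y$.

The fiber of $\MC_\Delta(1)$ over $u_\gamma$ is $g\cdot Z_\phi b_\Delta$. So the return map $\phi_{|\gamma|}$ on this fiber is conjugate to the action of $\rme^Y$ on $Z_\phi b_\Delta$, which is the flag manifold of type $\Delta$ of the reductive group $Z_\phi$. On this manifold, an open and dense set of points converges to the component of fixed points through $b_\Delta$. If $\beta\in\Delta$, this component is one asymptotically stable point. If $\beta\notin\Delta$, it has positive dimension, and there is no asymptotically stable fixed point. The existence of such a point for the return map is invariant under skew conjugacy, which proves the claim.
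\end{proof}

\begin{remark}\label{rem_sharp}
Proposition \ref{prop_reduction} also shows that $(J_2)$ cannot be weakened to $(J_1)$ in Theorem \ref{thm_rigid} if $n\geq2$. Let $G=\Sl(n+1,\R)$. Let $X_0$ be block diagonal, with real entries $\lambda_1>\cdots>\lambda_{n-1}$ followed by a $2\tm2$ block with eigenvalues $\lambda\pm\mathrm{i}$, where $\lambda<\lambda_{n-1}$. Let $X_1,\ldots,X_m$ be a basis of $\fg$ of small norm. Since exponential separation persists under small perturbations, $\Theta(\phi)$ consists of the last simple root. The repeller over the projective space $\R\mathrm{P}^n$ and the attractor over the dual projective space have circles as fibers. Both have center type $\emptyset$, so they are skew conjugate.

The projective vector fields satisfy $(J_1)$, and the closed orbit of $X_0$ in $\R\mathrm{P}^n$ lies in the interior of a control set $D$ within the repeller. Diagonal perturbations of $\rme^{2\pi X_0}\in\inner S$ give periodic trajectories of indices $n-1$ and $n$ in $\inner D$, so $D$ has variable index. In the dual attractor, all indices are at most $1$. Hence the conjugacy is not induced by a local state equivalence.
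\end{remark}

\begin{remark}
If $\Theta(S)\neq\Theta(\phi)$, Proposition \ref{prop_algebra} still applies to every $D_\Theta(w)$ with $\langle\Theta(S)\rangle\not\subset w\langle\Theta\rangle$. We have not classified the flows in this case. Nor have we considered conjugacies that act nontrivially on the space of inputs.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABC} F.~Abdenur, C.~Bonatti, S.~Crovisier, L.~J.~D\'iaz, L.~Wen. \emph{Periodic points and homoclinic classes.} Ergodic Theory Dynam. Systems 27 (2007), 1--22.

\bibitem{ACK} V.~Ayala, F.~Colonius, W.~Kliemann. \emph{On topological equivalence of linear flows with applications to bilinear control systems.} J. Dyn. Control Syst. 13 (2007), 337--362.

\bibitem{ASM} V.~Ayala, A.~Da Silva, L.~A.~B.~San Martin. \emph{Control systems on flag manifolds and their chain control sets.} arXiv:1602.07312.

\bibitem{BCP} L.~Baratchart, M.~Chyba, J.-B.~Pomet. \emph{A Grobman--Hartman theorem for control systems.} J. Dynam. Differential Equations 19 (2007), 75--107.

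\bibitem{BPo} L.~Baratchart, J.-B.~Pomet. \emph{On local linearization of control systems.} J. Dyn. Control Syst. 15 (2009), 471--536.

\bibitem{BSM} C.~J.~Braga Barros, L.~A.~B.~San Martin. \emph{Chain transitive sets for flows on flag bundles.} Forum Math. 19 (2007), 19--60.

\bibitem{CKl} F.~Colonius, W.~Kliemann. \emph{The Dynamics of Control.} Birkh\"auser, Boston, 2000.

\bibitem{CSa} F.~Colonius, A.~J.~Santana. \emph{Topological conjugacy for affine-linear flows and control systems.} Commun. Pure Appl. Anal. 10 (2011), 847--857.

\bibitem{Cor} J.-M.~Coron. \emph{Linearized control systems and applications to smooth stabilization.} SIAM J. Control Optim. 32 (1994), 358--386.

\bibitem{DKa} A.~Da Silva, C.~Kawan. \emph{Hyperbolic chain control sets on flag manifolds.} arXiv:1402.5841.

\bibitem{KHa} A.~Katok, B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems.} Cambridge University Press, 1995.

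\bibitem{Kaw} C.~Kawan. \emph{On the structure of uniformly hyperbolic chain control sets.} arXiv:1510.02042.

\bibitem{Kre} A.~J.~Krener. \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.} SIAM J. Control 12 (1974), 43--52.

\bibitem{Lob} C.~Lobry. \emph{Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs.} Czechoslovak Math. J. 22 (1972), 230--237.

\bibitem{MZh} K.~R.~Meyer, X.~Zhang. \emph{Stability of skew dynamical systems.} J. Differential Equations 132 (1996), 66--86.

\bibitem{STo} L.~A.~B.~San Martin, P.~A.~Tonelli. \emph{Semigroup actions on homogeneous spaces.} Semigroup Forum 50 (1995), 59--88.

\bibitem{SPu} M.~E.~Shanks, L.~E.~Pursell. \emph{The Lie algebra of a smooth manifold.} Proc. Amer. Math. Soc. 5 (1954), 468--472.

\bibitem{Son} E.~D.~Sontag. \emph{Universal nonsingular controls.} Systems Control Lett. 19 (1992), 221--224.

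\bibitem{Sus} H.~J.~Sussmann. \emph{An extension of a theorem of Nagano on transitive Lie algebras.} Proc. Amer. Math. Soc. 45 (1974), 349--356.

\end{thebibliography}

\end{document}
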